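\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbf{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\mpele}{\hat\theta_{\mathrm{MPELE}}}
\newcommand{\mele}{\hat\theta_{\mathrm{MELE}}}
\newcommand{\mle}{\hat\theta_{\mathrm{MLE}}}
\newcommand{\map}{\hat\theta_{\mathrm{MAP}}}

\title{Elementary risk analysis of expected log-likelihood and ridge estimators in the linear-Gaussian model with white-noise stimuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximizing an expected log-likelihood is a cheap substitute for maximizing the exact one. Ramirez and Paninski (2013) measured the resulting change in accuracy for linear regression with standard Gaussian covariates and noise, with and without a ridge penalty. Their derivation relies on the inverse Wishart distribution and the Marchenko--Pastur theorem. We prove all of their risk formulas, in the same model, without either result and without any concentration or variance bound. Adding one observation bounds the expected degrees of freedom of the ridge fit from above, and one integration by parts bounds them from below. The two bounds differ only in that one contains $N+1$ and the other $N-1$, where $N$ is the sample size, so together they determine the limit. They also give an explicit finite-sample error bound for the risk formula at the optimal ridge penalty.
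\end{abstract}

\section{Introduction}

Receptive field models in sensory neuroscience often have hundreds of parameters, and they are fit to stimuli whose distribution the experimenter knows. Ramirez and Paninski (2013) showed that this knowledge can save a great deal of computation, through an approximation called the expected log-likelihood (EL). Their main mathematical result (sections 2.4 and 4.1 of their paper) describes the statistical cost of the approximation in linear regression with Gaussian white-noise stimuli and Gaussian noise. It gives the mean-squared error (MSE) of the EL and exact estimators, exactly in the unpenalized case, and under a ridge penalty in the limit where the dimension $p$ and sample size $N$ grow proportionally.

This paper gives a short proof of that result from first principles. The difficult part is the exact ridge estimator, whose risk involves the inverse of a large random matrix. The original derivation passes this difficulty to the theorem of Marchenko and Pastur (1967), as do Dicker (2016) and Dobriban and Wager (2018). Short proofs of that theorem exist (Pastur, 1999; Yaskov, 2016). They derive a nonlinear relation for the trace of a resolvent, and then show by a separate argument that the trace is close to its mean.

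Here that separate argument is not needed. We derive the nonlinear relation in two ways, chosen so that Jensen's inequality points in opposite directions. The first is a leverage argument due to Mourtada (2022), and the second is Gaussian integration by parts. Each takes a few lines, and the resulting bounds nearly coincide. The second calculation also gives the exact risk of least squares.

\section{Results}

\subsection{The linear-Gaussian model}

Throughout, the stimuli $x_1,\dots,x_N$ are independent $\mathcal N(0,I_p)$ vectors, $X=(x_1,\dots,x_N)^T$, and the responses are
\[
r=X\theta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_N)\ \text{independent of } X .
\]
The filter $\theta\in\mathbb R^p$ is deterministic, and $s=\theta^T\theta$ is the signal-to-noise ratio. The EL replaces $X^TX$ in the log-likelihood by its mean $NI$. With the penalty $\lambda\|\theta\|^2/2$, the maximum penalized EL estimator and the maximum a posteriori estimator are therefore
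\[
\mpele=\frac{X^Tr}{N+\lambda},\qquad \map=(X^TX+\lambda I)^{-1}X^Tr .
\]
At $\lambda=0$ these are the maximum EL estimator $\mele$ and, if $N\ge p$, the maximum likelihood estimator $\mle$. We write $\MSE(\hat\theta)=\E\|\hat\theta-\theta\|^2$, averaging over both $X$ and $\varepsilon$.

\subsection{The accuracy of the EL and exact estimators}

The following statement collects the risk analysis of Ramirez and Paninski (2013), who present it as a series of formulas. It is proved in sections \ref{m:el}--\ref{m:map} of the methods.

\medskip
\noindent\textbf{Theorem.} \emph{In the model above:}

\emph{(a) The unpenalized estimators satisfy}
\begin{align}
\MSE(\mele)&=\frac{s+p(s+1)}{N}\qquad(N\ge1),\label{mele}\\
\MSE(\mle)&=\frac{p}{N-p-1}\qquad(N\ge p+2),\label{mle}
\end{align}
\emph{and $\MSE(\mle)=\infty$ for $N\in\{p,p+1\}$.}

\emph{(b) Let $N,p\to\infty$ with $p/N\to\rho\in(0,\infty)$ and $s$ fixed, and let $\lambda=cp$ for a fixed $c$. Then}
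\begin{align}
\MSE(\mpele)&\to\frac{\rho+s(c^2\rho^2+\rho)}{(1+c\rho)^2}\qquad(c\ge0),\label{mpele}\\
\MSE(\map)&\to\rho\,\E\Big[\frac{l}{(l+c\rho)^2}\Big]+s\,\E\Big[\Big(\frac{l}{l+c\rho}-1\Big)^2\Big]\qquad(c>0),\label{map}
\end{align}
\emph{where the random variable $l$ has mass $\max(0,1-1/\rho)$ at zero and otherwise has density}
\begin{equation}
\frac{\sqrt{(b-l)(l-a)}}{2\pi\rho\,l}\quad\text{on } (a,b),\qquad a=(1-\sqrt\rho)^2,\quad b=(1+\sqrt\rho)^2.\label{density}
\end{equation}

The original paper displays only the density \eqref{density}. The mass at zero must be included when $\rho>1$, where it contributes $s(1-1/\rho)$ to \eqref{map}.

Both comparisons of the unpenalized estimators follow from part (a). If $p$ and $\theta$ are fixed, then $N$ times the MSE tends to $p+(p+1)s$ for the MELE and to $p$ for the MLE, so the MLE is eventually better whenever $\theta\ne0$. If instead $p/N\to\rho\in(0,1)$ with $s$ fixed, the two errors tend to $\rho(1+s)$ and $\rho/(1-\rho)$. The MELE then has the smaller limit exactly when $(1+s)(1-\rho)<1$, that is, when $\rho>s/(1+s)$.

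\subsection{Two-sided bounds on the degrees of freedom}

What replaces the Marchenko--Pastur theorem? For $\lambda>0$ put $A=(X^TX+\lambda I)^{-1}$ and
\begin{equation}
\begin{aligned}
T&=\tr A,\\
D&=\tr(X^TXA)=\textstyle\sum_n x_n^TAx_n=p-\lambda T,\\
V&=\tr(X^TXA^2)=\textstyle\sum_n\|Ax_n\|^2=T-\lambda\tr A^2 .
\end{aligned}\label{traces}
\end{equation}
Denote their expectations by $t,d,v$. The quantity $D$ is the usual effective number of parameters of the ridge fit. Note that $0\le D\le p$ and $0\le V\le T\le p/\lambda$. In section \ref{m:bounds} we show that for all $N,p\ge1$ and $\lambda>0$,
\begin{equation}
\boxed{\;(N-1-d)\,t\;\le\;d\;\le\;(N+1-d)\,t.\;}\label{sandwich}
\end{equation}
Thus the ridge estimator obeys a version of \eqref{mle} in which $d$ takes the place of $p$. Since $\lambda t=p-d$, these bounds say that $d$ nearly solves a quadratic equation, and \eqref{map} comes from solving it.

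\subsection{Finite-sample accuracy at the optimal penalty}

The same bounds tell us how well the limit describes a finite experiment. Suppose $s>0$ and take $\lambda=p/s$, which is the penalty that minimizes the MSE of the MAP (Dicker, 2016, Proposition 1). Let $\tau_N$ be the right side of \eqref{map} evaluated at $\rho=p/N$ and $c=1/s$. In section \ref{m:finite} we show that for all $N,p\ge1$,
\begin{equation}
\Big|\log\frac{\MSE(\map)}{\tau_N}\Big|\le\frac{\sqrt s}{2p}.\label{finite}
\end{equation}
For example, with $p=250$ and $s=1$ the limiting formula is accurate to about $0.2\%$ at every sample size, including $N=p$.

\section{Conclusion}

For the linear-Gaussian model with white-noise stimuli, we have reduced the comparison of EL and exact estimators to a rank-one update, an integration by parts and convexity. The shortest earlier routes that we know need an additional argument to control fluctuations, even when specialized to Gaussian data and real $\lambda$. Yaskov (2016) adds one observation, as we do, but then needs concentration of quadratic forms and a martingale bound for the trace. Pastur (1999) integrates by parts, but then needs a further moment identity to bound the variance of the trace. Used together, the two calculations make all of these estimates unnecessary. Those papers do prove more than a risk calculation requires, namely almost sure convergence of the whole spectral distribution, and they also treat non-Gaussian matrices.

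The individual ingredients are not new. Mourtada (2022) proved the right inequality in \eqref{sandwich} at $\lambda=0$, for general covariates. We recall that his thesis (Mourtada, 2020) extends it to a Marchenko--Pastur lower bound for $\lambda>0$, and we claim no credit for this half. Computing inverse Wishart moments by parts goes back to Stein and to Haff (1979). The reduction of the ridge risk to traces by rotational invariance appears in Ramirez and Paninski (2013) and Dicker (2016), and Dobriban and Wager (2018), among others, obtain the squared resolvent by differentiating in the penalty. Our contribution is to pair the two one-sided bounds, which we have not seen done elsewhere.

For fixed $s$ and comparable $N$ and $p$, the bound \eqref{finite} is of order $1/N$, whereas Theorem 1 of Dicker (2016) gives $O(N^{-1/2})$ when $p/N$ stays away from one and $O(N^{-1/8})$ otherwise. Rates of order $1/N$ are known in random matrix theory by heavier methods (G\"otze and Tikhomirov, 2014), so the interest of \eqref{finite} lies in its explicit constant and short proof.

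\section{Appendix: methods}

\subsection{Computing the mean-squared error of the EL estimators}\label{m:el}

The vector $X^Tr=\sum_n x_nr_n$ is a sum of $N$ independent copies of $x_1r_1$, which has mean $\theta$. Since a standard normal variable has fourth moment $3$,
\[
\E\|x_1r_1\|^2=\E\Big[\|x_1\|^2\big(1+(x_1^T\theta)^2\big)\Big]=p+(p+2)s .
\]
Each summand therefore has total variance $p+(p+1)s$. The bias of $\mpele$ is $-\lambda\theta/(N+\lambda)$, so
\[
\MSE(\mpele)=\frac{\lambda^2s+N\big(p+(p+1)s\big)}{(N+\lambda)^2}.
\]
Setting $\lambda=0$ gives \eqref{mele}. Setting $\lambda=cp$ and passing to the limit gives \eqref{mpele}.

\subsection{Bounding the degrees of freedom}\label{m:bounds}

\paragraph{Upper bound.} Append an independent stimulus $x\sim\mathcal N(0,I_p)$ to the sample. This replaces $A$ by
\[
A_+=(A^{-1}+xx^T)^{-1}=A-\frac{Axx^TA}{1+q},\qquad q=x^TAx .
\]
The trace does not increase, so the new degrees of freedom $D_+=p-\lambda\tr A_+$ are at least $D$. By \eqref{traces}, $D_+$ is a sum of $N+1$ identically distributed terms, the last of which is $x^TA_+x=q/(1+q)$. This function of $q$ is concave and $\E q=t$, so
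\[
d\le\E D_+=(N+1)\,\E\Big[\frac q{1+q}\Big]\le(N+1)\frac t{1+t}.
\]
This is the right inequality in \eqref{sandwich}.

\paragraph{Lower bound.} For a standard Gaussian vector $x$, integration by parts gives $\E[x^Tf(x)]=\E[\operatorname{div}f(x)]$ whenever $f$ is smooth and grows at most polynomially, together with its first derivatives. We apply this to $x_n\mapsto Ax_n$ with the other stimuli held fixed. The derivative of $A$ with respect to the $j$th coordinate of $x_n$ is $-A(e_jx_n^T+x_ne_j^T)A$, where $e_j$ is the $j$th unit vector. The growth condition holds because $\|A\|\le1/\lambda$, and
\[
\operatorname{div}_{x_n}(Ax_n)=\sum_j\Big(A_{jj}-A_{jj}\,x_n^TAx_n-(Ax_n)_j^2\Big)=T-T\,x_n^TAx_n-\|Ax_n\|^2 .
\]
Taking expectations and summing over $n$, we obtain
\begin{equation}
d+\E[DT]+v=Nt.\label{parts}
\end{equation}
Now $\E[DT]=pt-\lambda\E[T^2]\le pt-\lambda t^2=d\,t$, and $v\le t$. Hence $Nt\le d+d\,t+t$, which is the left inequality in \eqref{sandwich}.

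\subsection{Computing the mean-squared error of the MLE}\label{m:mle}

For $N\ge p$ the matrix $X^TX$ is almost surely invertible and $\mle-\theta=(X^TX)^{-1}X^T\varepsilon$. The MSE is thus $t_0=\E\tr(X^TX)^{-1}\in(0,\infty]$. As $\lambda\downarrow0$, both $T$ and $V$ increase to $\tr(X^TX)^{-1}$, and $D$ increases to $p$. Monotone convergence in \eqref{parts} gives
\[
p+(p+1)t_0=Nt_0 .
\]
If $N\le p+1$, this forces $t_0=\infty$. If $N\ge p+2$, the left inequality in \eqref{sandwich} and $d\le p$ give $t\le p/(N-p-1)$ for every $\lambda>0$. Then $t_0$ is finite, and solving for it gives \eqref{mle}.

\subsection{Computing the limiting mean-squared error of the MAP}\label{m:map}

We have $\map-\theta=AX^T\varepsilon-\lambda A\theta$, so the MSE is $v+\lambda^2\theta^T\E[A^2]\theta$. The stimulus distribution is invariant under orthogonal maps, so $\E[A^2]$ is a multiple of the identity. By \eqref{traces}, $\lambda^2\tr A^2=p-D-\lambda V$, and therefore
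\begin{equation}
\MSE(\map)=v+s\Big(1-\frac{d+\lambda v}{p}\Big).\label{risk}
\end{equation}
It remains to find the limits of $d/N$ and $v$. We do this along any sequence with $N\to\infty$, $p/N\to\rho$ and $\lambda/N\to z\in(0,\infty)$.

\paragraph{The limit of $d/N$.} Multiplying \eqref{sandwich} by $\lambda$ and using $\lambda t=p-d$ gives
\[
|\lambda d-(N-d)(p-d)|\le p-d\le p .
\]
After dividing by $N^2$, we see that every limit point $\delta\in[0,\rho]$ of $d/N$ is a root of $\delta^2-u\delta+\rho$, where $u=1+\rho+z$. This polynomial equals $-z\rho<0$ at $\delta=\rho$, so its larger root is excluded. Hence
\begin{equation}
\frac dN\to\frac{u-\sqrt{u^2-4\rho}}2=\rho\,\E\Big[\frac l{l+z}\Big].\label{dlimit}
\end{equation}
The equality here only rewrites the root in terms of the density \eqref{density}. To check it, substitute $l=1+\rho+y$ with $y=2\sqrt\rho\cos\phi$:
\[
\rho\,\E\Big[\frac l{l+z}\Big]=\frac1{2\pi}\int_0^\pi\frac{4\rho-y^2}{u+y}\,\mathrm d\phi
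=\frac1{2\pi}\int_0^\pi\Big(u-y-\frac{u^2-4\rho}{u+y}\Big)\mathrm d\phi .
\]
Then use $\int_0^\pi y\,\mathrm d\phi=0$ and $\int_0^\pi(u+y)^{-1}\mathrm d\phi=\pi/\sqrt{u^2-4\rho}$, valid since $u>2\sqrt\rho$. (Letting $z\downarrow0$ shows that the density has total mass $\min(1,1/\rho)$, in agreement with the stated mass at zero.)

\paragraph{The limit of $v$.} For $w\ge0$ the function $\lambda\mapsto w/(w+\lambda)$ is convex, with derivative $-w/(w+\lambda)^2$. Bound this derivative by difference quotients, sum over the eigenvalues $w$ of $X^TX$, and take expectations. For $0<h<\lambda$ this gives
\[
\frac{d(\lambda)-d(\lambda+h)}h\le v\le\frac{d(\lambda-h)-d(\lambda)}h .
\]
Take $h=\eta N$ with $0<\eta<z$. By \eqref{dlimit}, applied at $z$ and $z\pm\eta$, the two bounds converge to
$\rho\,\E\big[l/\big((l+z)(l+z\pm\eta)\big)\big]$. Letting $\eta\downarrow0$, we conclude by bounded convergence that
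\begin{equation}
v\to\rho\,\E\Big[\frac l{(l+z)^2}\Big].\label{vlimit}
\end{equation}

By \eqref{dlimit} and \eqref{vlimit}, the coefficient of $s$ in \eqref{risk} tends to
\[
\E\Big[1-\frac l{l+z}-\frac{zl}{(l+z)^2}\Big]=\E\Big[\frac{z^2}{(l+z)^2}\Big].
\]
For $\lambda=cp$ we have $z=c\rho$, which gives \eqref{map} and completes the proof of the theorem.

\subsection{Calculating the finite-sample error at the optimal penalty}\label{m:finite}

At $\lambda=p/s$ the terms in $v$ cancel from \eqref{risk}, leaving $\MSE(\map)=(p-d)/\lambda=t$. For real $n$, let $\tau(n)$ be the unique positive root of
\[
\lambda\tau^2+(n-p+\lambda)\tau=p .
\]
Substituting $d=p-\lambda t$ into \eqref{sandwich} gives $\tau(N+1)\le t\le\tau(N-1)$. Implicit differentiation gives
\[
\Big|\frac{\tau'(n)}{\tau(n)}\Big|=\frac1{\sqrt{(n-p+\lambda)^2+4\lambda p}}\le\frac1{2\sqrt{\lambda p}}=\frac{\sqrt s}{2p},
\]
so $|\log(t/\tau(N))|\le\sqrt s/(2p)$. Finally, $\tau(N)$ is unchanged when $N$, $p$ and $\lambda$ are multiplied by a common positive integer. Letting this integer tend to infinity in the last inequality and comparing with \eqref{map} shows that $\tau(N)=\tau_N$. This proves \eqref{finite}.

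\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli}, 22:1--37.
\item Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Annals of Statistics}, 46:247--279.
\item G\"otze, F. and Tikhomirov, A. N. (2014). Rate of convergence of the expected spectral distribution function to the Marchenko--Pastur law. arXiv:1412.6284.
\item Haff, L. R. (1979). An identity for the Wishart distribution with applications. \emph{Journal of Multivariate Analysis}, 9:531--544.
\item Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483.
\item Mourtada, J. (2020). \emph{Contributions \`a l'apprentissage statistique: estimation de densit\'e, agr\'egation d'experts et for\^ets al\'eatoires}. PhD thesis, Institut Polytechnique de Paris.
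\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Annals of Statistics}, 50:2157--2178.
\item Pastur, L. (1999). A simple approach to global regime of the random matrix theory. arXiv:math/9904166.
\item Ramirez, A. D. and Paninski, L. (2013). Fast inference in generalized linear models via expected log-likelihoods. arXiv:1305.5712.
\item Yaskov, P. (2016). A short proof of the Marchenko--Pastur theorem. \emph{Comptes Rendus Math\'ematique}, 354:319--322. arXiv:1506.04922.
\end{list}

\end{document}
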